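# A Short Proof of the Regret, Violation and Shift Bounds for Multi-Agent Bayesian Optimization with Coupled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the primal-dual algorithm of Xu, Jiang, Svetozarevic and Jones for multi-agent Bayesian optimization with coupled black-box and affine constraints. We derive their main theorem from a single inequality, keeping their algorithm, parameters and rates. The inequality bounds the progress of one round by the smaller of two affine functions of one scalar, a weighted maximum norm of the dual variables. Averaging the two functions cancels the scalar and bounds the regret. The decreasing function alone bounds the dual variables, and hence the constraint violation and the $\mathcal O(N\sqrt T)$ affine shift. The proof needs no auxiliary optimization problem, no strong duality, and no separate drift analysis for the two kinds of constraints.

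## 1. Introduction

Bayesian optimization minimizes an expensive black-box function by querying it where a Gaussian process surrogate looks most promising [9, 10]. When unknown constraints only have to hold on average over time, they can be priced by dual variables, and the surrogate Lagrangian is minimized instead [2, 3].

Xu, Jiang, Svetozarevic and Jones [1] carried this approach to $N$ agents coupled by black-box inequalities and known affine equalities. Their main theorem bounds the regret, the cumulative violation of the inequalities, and the cumulative deviation from the equalities, called the shift. With one explicit choice of a slack parameter, the violation is exactly zero.

The primal-dual part of their proof runs through seven lemmas. To bound the regret, they introduce a linear program over probability measures and a tightened version of it, and compare the two optimizers. To bound the dual variables, they prove a negative drift in two regimes, according to the size of the inequality multiplier. An induction, which uses the tightened program again, completes that bound. They identify the affine constraints as the reason for the two regimes.

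The existing short analyses of related methods do not directly give this theorem. Neely [6] and Zhou and Ji [3] compare the iterates with an optimal Lagrange multiplier. For unknown functions, this comparison brings the learning error into the constraint bounds, whereas the shift bound of [1] contains no learning error. The algorithm of [3] also caps its multiplier, which that of [1] does not. Wei, Yu and Neely [8] treat equalities and inequalities jointly, through an error bound for the dual function. Its constants come from an existence statement, while zero violation with the slack of [1] calls for a specific radius.

This paper gives a direct proof. Our contributions are as follows.

- We measure both multipliers by one number, $M=\max\{\xi\|\lambda\|_1,\rho\|\mu\|_1\}$, where $\xi$ and $\rho$ are the feasibility margins of the two kinds of constraints. In this norm the two margin assumptions act as a single Slater condition, so the two regimes disappear.
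- We prove one inequality in $M$ (Lem. A.2) and read all three guarantees from it. The linear programs, their optimizers and their sensitivity analysis are no longer needed.
- We recover exactly the dual radius of [1], so the theorem holds with the original parameters. We also make explicit a restriction on the Gaussian process noise variance that the original constant $8$ requires (Remark 1).

The ingredients have a history. The quadratic potential belongs to the drift-plus-penalty method [5], and we use the same one as [1]. Bounding dual iterates through a Slater point is classical [7], and [8] bounds the drift by a linearly decreasing function of the joint multiplier norm. The test point for the affine multiplier is taken from [1]. Our averaging weights are those of the mixture used to analyze tightened programs in [1, 4]. What we add is the choice of norm and the resulting reduction to one scalar inequality.

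## 2. Problem Formulation

We work in the setting of [1]. Agent $i\in[N]:=\{1,\dots,N\}$ chooses $x_i\in\mathcal X^i\subset\mathbb R^{n_i}$. It has an unknown cost $f_i$, an unknown constraint function $g_i=(g_{i,1},\dots,g_{i,m})$ with $m\ge1$, and a known matrix $A_i\in\mathbb R^{l\times n_i}$. For a known $b\in\mathbb R^l$, the joint problem is

$$
\min_{x\in\mathcal X} f(x)\quad\text{subject to}\quad g(x)\le0,\quad Ax=b, \tag{2.1}
$$

where $\mathcal X=\prod_i\mathcal X^i$, $f(x)=\sum_if_i(x_i)$, $g(x)=\sum_ig_i(x_i)$ and $Ax=\sum_iA_ix_i$.

**Notations.** We write $g_{i,0}:=f_i$, and the index $j$ ranges over $\{0,\dots,m\}$ unless stated otherwise. The vector $e\in\mathbb R^m$ has all entries equal to $1$. Vector inequalities, $\operatorname{sign}$ and $[\cdot]^+=\max\{\cdot,0\}$ act entrywise. An unmarked vector norm is Euclidean.

**Assumption 1 (Compact Set and Feasibility).** Each $\mathcal X^i$ is compact, and (2.1) has an optimal solution $x^\star$.

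**Assumption 2 (Regularity).** Each $g_{i,j}$ has norm at most $C_{i,j}\le\bar C$ in the reproducing kernel Hilbert space (RKHS) of a kernel $k_{i,j}$, where $\bar C$ does not depend on $N$.

**Assumption 3 (Observation Model).** A query at $x_i^t$ reveals $y_{i,j}^t=g_{i,j}(x_i^t)+\nu_{i,j}^t$ to agent $i$. The noise variables are i.i.d. and $\sigma$-sub-Gaussian.

**Assumption 4 (Normalized Kernel).** $k_{i,j}(x_i,x_i)\le1$ on $\mathcal X^i$.

By the reproducing property, Assumptions 2 and 4 give $|g_{i,j}|\le C_{i,j}$. We put
$$
C_j:=\sum_{i=1}^NC_{i,j},\qquad C:=(C_1,\dots,C_m),\qquad B:=\max_{x\in\mathcal X}\|Ax-b\|.
$$

**Assumption 5 (Slackness).** For some $\xi>0$, a distribution $\bar\pi$ on $\mathcal X$ satisfies $\mathbb E_{\bar\pi}[g(x)]\le-\xi e$ and $\mathbb E_{\bar\pi}[Ax]=b$.

In particular, $\xi\le C_j$ for all $j\in[m]$.

**Assumption 6.** $A$ has full row rank. Some $\tilde x$ with $A\tilde x=b$ is the center of a closed ball of radius $\tilde\rho>0$ that lies in $\mathcal X$ and on which $g\le0$.

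The last assumption is used only through the following consequence.

**Lemma 2.1.** *There is $\rho>0$ such that every $y\in\mathbb R^l$ with $\|y\|_\infty\le\rho$ equals $Ax-b$ for some $x\in\mathcal X$ with $g(x)\le0$.*

We fix any such $\rho$, for example the one chosen in [1]. The proofs are in Appendix A.

## 3. Preliminaries

### 3.1. Performance metric

For the queries $x^1,\dots,x^T$, the cumulative regret, violation and shift are

$$
\mathcal R_T=\sum_{t=1}^T\big(f(x^t)-f(x^\star)\big),\qquad
\mathcal V_T=\Big\|\Big[\sum_{t=1}^Tg(x^t)\Big]^+\Big\|,\qquad
\mathcal S_T=\Big\|\sum_{t=1}^T(Ax^t-b)\Big\|.
$$

### 3.2. Gaussian Process Regression

Let $r>0$ be the noise variance of the surrogate model, denoted by $\lambda$ in [1]. Fix $(i,j)$ and abbreviate $k=k_{i,j}$. Let $G_t$ be the Gram matrix of $x_i^1,\dots,x_i^t$, and let $k_t(z)=(k(x_i^s,z))_{s\le t}$. The posterior mean and variance are

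$$
\hat g_{i,j}^t(z)=k_t(z)^\top(G_t+rI)^{-1}(y_{i,j}^s)_{s\le t},\qquad
\sigma_{i,j}^t(z)^2=k(z,z)-k_t(z)^\top(G_t+rI)^{-1}k_t(z).
$$

The maximum information gain $\gamma_{i,j}^t$ is the supremum of $\frac12\ln\det(I+G_t/r)$ over all sequences of $t$ points of $\mathcal X^i$. We write $\Gamma_T:=\sum_{i=1}^N\sum_{j=0}^m\gamma_{i,j}^T$. For $\delta\in(0,1)$, the lower confidence bounds are

$$
\underline g_{i,j}^t:=\max\{\hat g_{i,j}^{t-1}-\beta_{i,j}^t\sigma_{i,j}^{t-1},\,-C_{i,j}\},\qquad
\beta_{i,j}^t:=C_{i,j}+\sigma\sqrt{2\Big(\gamma_{i,j}^{t-1}+1+\ln\tfrac{N(m+1)}{\delta}\Big)}.
$$

The functions $\underline f_i^t,\underline g_i^t,\underline f^t,\underline g^t$ are assembled from these in the same way as $f_i,g_i,f,g$.

Let $\mathcal E$ be the event that $|g_{i,j}-\hat g_{i,j}^{t-1}|\le\beta_{i,j}^t\sigma_{i,j}^{t-1}$ on $\mathcal X^i$ for all $i,j,t$. On $\mathcal E$,

$$
-C_{i,j}\le\underline g_{i,j}^t\le g_{i,j}\le C_{i,j}
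\qquad\text{and}\qquad
g_{i,j}-\underline g_{i,j}^t\le2\beta_{i,j}^t\sigma_{i,j}^{t-1}. \tag{3.1}
$$

The theorem of [1] is a deterministic statement conditioned on $\mathcal E$, and so is ours. The next standard fact is needed only to attach a probability to it.

**Lemma 3.1.** *For continuous kernels and $r\ge1$, the event $\mathcal E$ has probability at least $1-\delta$. For $r<1$, the same holds with $\sigma/\sqrt r$ in place of $\sigma$ in $\beta_{i,j}^t$.*

Everything below applies to either choice of $\beta_{i,j}^t$.

## 4. Algorithm and Theoretical Guarantees

The algorithm has a step size $\eta>0$, a slack $\epsilon>0$, and initial multipliers $\lambda_1\ge0$ and $\mu_1$.

**Algorithm 1 (DMABO [1]).** For $t=1,\dots,T$:

1. *Primal update.* Each agent picks
$$x_i^t\in\arg\min_{x_i\in\mathcal X^i}\big\{\underline f_i^t(x_i)+\eta\lambda_t^\top\underline g_i^t(x_i)+\eta\mu_t^\top A_ix_i\big\}.$$
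2. *Dual update.*
$$\lambda_{t+1}=[\lambda_t+\underline g^t(x^t)+\epsilon e]^+,\qquad\mu_{t+1}=\mu_t+Ax^t-b.$$
3. Each agent queries $x_i^t$ and updates its posteriors.

### 4.1. Bounding cumulative regret/violation/shift

Put $D:=2\|C\|^2+B^2$ and $K:=2C_0/\eta+D$. In this notation, the constants of [1] are

$$
H_1=\frac{2K^2}{\xi^2},\qquad H_2=\frac{(1+\sqrt m)^2}{\rho^2}\Big(\frac{4C_0^2}{\eta^2}+D^2\Big).
$$

The slack is built from

$$
Z:=\sqrt{2(H_1+H_2+K)},\qquad U:=\kappa\sum_{i=1}^N\|\beta_i^T\|\sqrt{T\|\gamma_i^T\|},
$$

where $\beta_i^T=(\beta_{i,j}^T)_{j\in[m]}$, $\gamma_i^T=(\gamma_{i,j}^T)_{j\in[m]}$ and $\kappa:=\max\{8,\sqrt{8(1+r)}\}$.

**Theorem 4.1 (main theorem of [1]).** *Suppose Assumptions 1–6 hold. Run Algorithm 1 with $\eta=1/\sqrt T$, $\lambda_1=\sqrt{H_1/m}\,e$ and $\mu_1=0$. The following hold on $\mathcal E$.*

1. *If $\epsilon=\epsilon_1:=(Z+U)/T$ and $\epsilon\le\xi/2$, then*
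$$
\mathcal R_T=\tilde{\mathcal O}\big(N\Gamma_T\sqrt T+N^2\sqrt T\big),\qquad\mathcal S_T=\mathcal O(N\sqrt T),\qquad\mathcal V_T=0.
$$
2. *If $\epsilon=\epsilon_2:=Z/T$ and $\epsilon\le\xi/2$, then*
$$
\mathcal R_T=\tilde{\mathcal O}\Big(\sum_{i=1}^N\gamma_{i,0}^T\sqrt T+N^2\sqrt T\Big),\qquad\mathcal S_T=\mathcal O(N\sqrt T),\qquad\mathcal V_T=\tilde{\mathcal O}\big(\Gamma_T\sqrt T\big).
$$

The statement in [1] has two more hypotheses. The first, $\epsilon\le\min_{j\in[m]}C_j$, follows from $\epsilon\le\xi/2$. The second, $\Gamma_T=o(\sqrt T)$, ensures that $\epsilon\le\xi/2$ for large $T$ and that the bounds are sublinear. Our proof does not otherwise need it.

**Remark 1 (The Constant $\kappa$).** For $r\le7$ we have $\kappa=8$, and all parameters are exactly those of [1]. This range contains the value $r=0.02^2$ used in the experiments of [1]. It also contains $r=1+2/T$, the setting of the variance bound that [1] quotes from [10]. No restriction on $r$ is printed in [1], but Appendix B shows that the constant $8$ cannot serve for all $r$.

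**Remark 2 (Order Notation).** Hidden constants may depend on $m,\bar C,\sigma,\delta,r,\xi,\rho$, and $\tilde{\mathcal O}$ also hides logarithms. To track the dependence on $N$, we take $B=\mathcal O(N)$ and $N=\mathcal O(\Gamma_T)$. Both conventions are implicit in [1], which absorbs $B^2\sqrt T$ into $N^2\sqrt T$ and writes $\epsilon_1=\mathcal O(\Gamma_T/\sqrt T)$. The explicit bounds (A.2), (A.4) and (A.5) use neither.

## 5. Conclusion and Future Work

We have shown that the regret, violation and shift bounds for DMABO follow from one inequality, once the multipliers are measured in a norm matched to the two feasibility margins. The rates are those of [1]. In particular, we have not addressed the question raised there of reducing the $N^2$ term in the regret.

## Appendix A. Proof of Thm. 4.1

We begin with three standard facts that do not involve the dual variables.

*Proof of Lem. 2.1.* By full row rank, $A$ has a right inverse $A^\dagger$. Take $\rho=\tilde\rho/(\sqrt l\,\|A^\dagger\|_{\mathrm{op}})$ and $x=\tilde x+A^\dagger y$. Then $Ax-b=y$ and $\|x-\tilde x\|\le\tilde\rho$. ∎

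*Proof of Lem. 3.1.* We quote [11, Thm. 2.1]. It applies to a function $h$ in the RKHS of a continuous kernel on a compact set, observed at predictable points with conditionally $\sigma$-sub-Gaussian noise. With probability at least $1-\delta'$, for all $z$ and $t\ge0$,
$$
|h(z)-\hat h^t(z)|\le\Big(\|h\|+\frac{\sigma}{\sqrt r}\sqrt{2\gamma^t+2\ln(1/\delta')}\Big)\sigma^t(z).
$$
Here we have bounded the realized information gain by its maximum $\gamma^t$. Apply this to each $g_{i,j}$ with $\delta'=\delta/(N(m+1))$ and take a union bound. ∎

From now on we work on $\mathcal E$, with $0<\epsilon\le\xi/2$. The third fact is the usual bound on the cost of learning [9].

**Lemma A.1.** *For every $j$,*
$$
\sum_{t=1}^T\sum_{i=1}^N\big(g_{i,j}-\underline g_{i,j}^t\big)(x_i^t)\le W_j:=\kappa\sum_{i=1}^N\beta_{i,j}^T\sqrt{T\gamma_{i,j}^T}.
$$

*Proof.* Fix $(i,j)$ and let $s_t=\sigma_{i,j}^{t-1}(x_i^t)^2\in[0,1]$. By the Schur complement formula, appending the $t$-th point multiplies $\det(I+G_{t-1}/r)$ by $1+s_t/r$. This holds for any sequence of points, so $\gamma_{i,j}^t$ and $\beta_{i,j}^t$ are nondecreasing in $t$. Since $\ln(1+u)\ge u/(1+u)$, it also gives
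$$
\sum_{t=1}^T\frac{s_t}{1+r}\le\sum_{t=1}^T\ln\Big(1+\frac{s_t}r\Big)\le2\gamma_{i,j}^T.
$$
By (3.1) and Cauchy–Schwarz, agent $i$ contributes at most $2\beta_{i,j}^T\sum_t\sqrt{s_t}\le\beta_{i,j}^T\sqrt{8(1+r)T\gamma_{i,j}^T}$. ∎

We now come to the inequality that carries the proof. Define

$$
\Phi_t:=\tfrac12\|\lambda_t\|^2+\tfrac12\|\mu_t\|^2,\qquad
M_t:=\max\{\xi\|\lambda_t\|_1,\ \rho\|\mu_t\|_1\},\qquad
\theta:=\frac\epsilon\xi\le\frac12.
$$

**Lemma A.2 (One-Round Inequality).** *For every $t\in[T]$,*
$$
\Phi_{t+1}-\Phi_t+\frac{\underline f^t(x^t)}\eta\ \le\ D+\min\Big\{\frac{f(x^\star)}\eta+\theta M_t,\ \ \frac{C_0}\eta-(1-\theta)M_t\Big\}. \tag{A.1}
$$

*Proof.* By (3.1) and $\epsilon\le\xi\le C_j$ for $j\in[m]$, we have $\frac12\|\underline g^t(x^t)+\epsilon e\|^2+\frac12\|Ax^t-b\|^2\le D$. Let $p(x):=\lambda_t^\top g(x)+\mu_t^\top(Ax-b)$. Then
$$
\begin{aligned}
\Phi_{t+1}-\Phi_t+\frac{\underline f^t(x^t)}\eta
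&\le D+\epsilon\|\lambda_t\|_1+\Big(\frac{\underline f^t(x^t)}\eta+\lambda_t^\top\underline g^t(x^t)+\mu_t^\top(Ax^t-b)\Big)\\
&\le D+\theta M_t+\inf_{x\in\mathcal X}\Big(\frac{f(x)}\eta+p(x)\Big).
\end{aligned}
$$
The first line expands the squares in the dual update, using $\|[v]^+\|\le\|v\|$. For the second, the expression in parentheses separates over the agents, so $x^t$ minimizes it over $\mathcal X$. We then use $\underline f^t\le f$, $\underline g^t\le g$ and $\lambda_t\ge0$.

Since $p(x^\star)\le0$, the infimum is at most $f(x^\star)/\eta$.

Assumption 5 gives $\mathbb E_{\bar\pi}[p]\le-\xi\|\lambda_t\|_1$, and Lem. 2.1 with $y=-\rho\operatorname{sign}(\mu_t)$ gives a point where $p\le-\rho\|\mu_t\|_1$. Hence $\inf p\le-M_t$. As $f\le C_0$, the infimum above is also at most $C_0/\eta-M_t$. ∎

### A.1. Bound Cumulative Regret

Bound the minimum in (A.1) by the average of its two entries with weights $1-\theta$ and $\theta$. The terms in $M_t$ cancel, and $f(x^\star)\ge-C_0$ leaves
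$$
\underline f^t(x^t)-f(x^\star)\le\eta(\Phi_t-\Phi_{t+1})+\eta D+2\theta C_0.
$$
Summing over $t$ and adding Lem. A.1 for $j=0$ gives
$$
\mathcal R_T\le W_0+\eta\Phi_1+\eta TD+\frac{2C_0T\epsilon}\xi. \tag{A.2}
$$

### A.2. Bound Cumulative Violation and Shift

Keep only the second entry of the minimum in (A.1). Since $\underline f^t\ge-C_0$ and $\theta\le\frac12$,
$$
\Phi_{t+1}-\Phi_t\le K-\tfrac12M_t.
$$
So the potential rises by at most $K$ in a round, and it can rise only when $M_t\le2K$. In such a round,
$$
\Phi_t\le\frac{M_t^2}{2\xi^2}+\frac{M_t^2}{2\rho^2}\le\frac{2K^2}{\xi^2}+\frac{2K^2}{\rho^2}\le H_1+H_2.
$$
The first step uses $\|\cdot\|\le\|\cdot\|_1$. The last uses $K^2\le2(4C_0^2/\eta^2+D^2)$ and $4\le(1+\sqrt m)^2$.

Thus $\Phi_{t+1}\le\max\{\Phi_t,Z^2/2\}$ in every round. Since $\Phi_1=H_1/2\le Z^2/2$, we obtain
$$
\|\lambda_{T+1}\|^2+\|\mu_{T+1}\|^2\le Z^2. \tag{A.3}
$$

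Summing the dual updates gives
$$
\sum_{t=1}^T(Ax^t-b)=\mu_{T+1},\qquad\sum_{t=1}^T\underline g^t(x^t)\le\lambda_{T+1}-T\epsilon e.
$$
By (A.3), the first relation yields
$$
\mathcal S_T\le Z. \tag{A.4}
$$
In the second, apply (A.3) and Lem. A.1, noting that $W_j\le U$ for $j\in[m]$. This gives $\sum_tg(x^t)\le(Z+U-T\epsilon)e$, so
$$
\mathcal V_T\le\sqrt m\,[Z+U-T\epsilon]^+. \tag{A.5}
$$

### A.3. Main Proof of Thm. 4.1

It remains to read off the orders. As $C_0$, $\|C\|$ and $B$ are $\mathcal O(N)$, we have $D=\mathcal O(N^2)$. For either slack,
$$
2D/\xi\le\sqrt{2H_1}\le Z\le T\epsilon\le T\xi/2,
$$
so also $D=\mathcal O(T)$. The geometric mean of the two estimates is $D=\mathcal O(N\sqrt T)$. Hence $K$ and $Z$ are $\mathcal O(N\sqrt T)$, and (A.4) is the claimed shift bound.

Next, $\beta_{i,j}^T=\tilde{\mathcal O}\big((1+\gamma_{i,j}^T)^{1/2}\big)$ gives
$$
W_0=\tilde{\mathcal O}\Big(\Big(N+\sum_{i=1}^N\gamma_{i,0}^T\Big)\sqrt T\Big),\qquad
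U=\tilde{\mathcal O}\big((N+\Gamma_T)\sqrt T\big)=\tilde{\mathcal O}(\Gamma_T\sqrt T).
$$
The terms $\eta\Phi_1$, $\eta TD$ and $2C_0Z/\xi$ are all $\mathcal O(N^2\sqrt T)$, so (A.2) becomes
$$
\mathcal R_T\le\tilde{\mathcal O}\Big(\sum_{i=1}^N\gamma_{i,0}^T\sqrt T+N^2\sqrt T\Big)+\frac{2C_0}\xi(T\epsilon-Z).
$$

1. If $T\epsilon=Z+U$, the last term is $\tilde{\mathcal O}(N\Gamma_T\sqrt T)$, and (A.5) gives $\mathcal V_T=0$.
2. If $T\epsilon=Z$, the last term vanishes, and (A.5) gives $\mathcal V_T\le\sqrt m\,U=\tilde{\mathcal O}(\Gamma_T\sqrt T)$. ∎

## Appendix B. An example where the constant 8 fails for large noise variance

This example supports Remark 1 and is not part of the proof. Let $N=m=l=1$ and $x=(u,v)\in[-1,1]^2$. Take $f=0$, $g(x)=u$, $Ax=v$, $b=0$, $\sigma=0$ and $C_0=C_1=1$, with kernels
$$
k_{1,0}(x,x')=\tfrac14(1+u)(1+u'),\qquad k_{1,1}(x,x')=uu'.
$$
Assumptions 1–6 hold with $\xi=1$, $\tilde x=(-\frac12,0)$ and $\tilde\rho=\rho=\frac12$. Moreover, $\beta_{1,j}^t=1$ and $\gamma_{1,j}^T=\frac12\ln(1+T/r)$. With ties broken deterministically nothing is random, so Lem. 3.1 shows that $\mathcal E$ holds for $r\ge1$.

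The slack $\epsilon_2$ does not depend on $r$. Fix $T$ with $\epsilon_2<\frac12$, run the algorithm with $\epsilon=\epsilon_1$ but with $8$ in place of $\kappa$, and let $r\to\infty$. Then $\epsilon_1\to\epsilon_2$, so the requirement $\epsilon\le\xi/2$ is eventually met.

For $t\le T$, the posterior means and variances converge uniformly to those of the prior, and $0\le\lambda_t\le\lambda_1+2T$. The part of the primal objective that depends on $u$ is therefore
$$
-\tfrac12(1+u)-\eta\lambda_t|u|+o(1),
$$
uniformly in $u$. Its value at $u$ exceeds its value at $1$ by at least $\frac12(1-u)-o(1)$. Hence $u^t\to1$ for every $t\le T$, and $\mathcal V_T\to T>0$.
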